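# A subspace Riemannian conjugate gradient method with an accelerated R-linear rate for uniformly retraction-convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xing, Chen and Tang proved that their subspace minimization Riemannian conjugate gradient (CG) method converges R-linearly for uniformly retraction-convex functions, provided that the vector transport is isometric and the stepsizes are bounded. By changing the search subspace, the step and the restart rule, we improve the rate to the optimal order in the condition number $\kappa$ and remove both provisos. The new method uses at most two Wolfe-type line searches per iteration and any retraction. Suppose that the objective satisfies the usual Lipschitz condition and is uniformly retraction-convex on a compact star-shaped coordinate neighborhood of its minimizer that contains the iterates. With a suitable restart length, relative accuracy $\varepsilon$ is then reached in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. The constant depends only on the geometry and the line search parameters. A restart schedule that uses no problem data loses a factor $O(\log^2\kappa)$. The proof needs only a vector field inequality that is weaker than convexity and allows nonisolated minimizers. We also show that a change of method is necessary: for Armijo constants at most $1/4$, the original method can require order $\kappa\log(1/\varepsilon)$ iterations.

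**Keywords:** conjugate gradient method; Riemannian optimization; subspace technique; nonmonotone Wolfe line search; restart strategy; acceleration

**Mathematics Subject Classification:** 65K05, 90C30

## 1. Introduction

We study the problem

$$\min f(x),\qquad x\in\mathcal M,\tag{1.1}$$

for a continuously differentiable function $f$ on a finite-dimensional Riemannian manifold $\mathcal M$. Our concern is how the iteration count of a conjugate gradient (CG) method depends on the condition number $\kappa$.

In Euclidean space, nonlinear CG begins with Fletcher and Reeves [2]. Yuan and Stoer [3] obtained CG directions from a quadratic model on a plane, and this approach was developed in [4, 5]. For the Polak–Ribière–Polyak method with exact line search, the bound of Das Gupta et al. [6] has order $\kappa^2$. The optimal order $\sqrt\kappa$ is attained by subspace methods that store a sum of gradients, an idea due to Nemirovsky and Yudin [7]; see [8–11] for later methods of this kind. Acceleration is also known under conditions relating $\nabla f(x)$ to $x-x^*$ [12, 13], and locally near nonisolated minimizers [14].

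On manifolds, CG theory has concentrated on global convergence [15, 16] and on $O(\varepsilon^{-2})$ stationarity bounds [17]. The accelerated methods in [18–20] rely on geodesic notions of convexity and on the exponential map and its inverse. For example, Kim and Yang [19] need $O(\zeta\sqrt\kappa\log(1/\varepsilon))$ iterations, where $\zeta$ is a curvature constant. Some dependence on the geometry is unavoidable [21]. For general retractions, asymptotic acceleration was obtained in [22].

The closest work is that of Xing, Chen and Tang [1]. Their Theorem 3 gives $f(x_k)-f(x^*)\le\theta^k(f(x_0)-f(x^*))$ for a subspace minimization method, SRCG-NWR, under uniform retraction-convexity. With the Lipschitz constants normalized to one, their proof yields $1-\theta$ of order $\kappa^{-5}$. It assumes bounded stepsizes and an isometric transport.

### 1.1. Contributions

(i) We give a subspace CG method that keeps the nonmonotone Wolfe search of [1] and stores a Fletcher–Reeves direction in place of the last step. Under the Lipschitz condition of [1] and an inequality involving a $\Lambda$-Lipschitz vector field (Assumption 2), it needs
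$$O\big((\Lambda+\sqrt{\Lambda\kappa})\log(1/\varepsilon)\big)$$
iterations for a suitable restart length (Theorem 2). The method never evaluates the field. A parameter-free restart schedule costs a squared logarithm of $\kappa$.

(ii) Uniform retraction-convexity on a compact star-shaped coordinate neighborhood containing the iterates implies Assumption 2, with $\Lambda$ independent of $f$. This gives the order $\sqrt\kappa$ from the first iteration, without isometry or a stepsize bound. We know of no earlier nonasymptotic bound of this order for retraction-convex functions and general retractions. On Hadamard manifolds, for strongly convex $f$ and iterates in a fixed ball, the iteration factor is $\zeta+\sqrt{\zeta\kappa}$.

(iii) For SRCG-NWR itself, under the hypotheses of [1] and the same normalization, we improve the order $\kappa^5$ to $\kappa$. An example shows that this is sharp when the Armijo constant is at most $1/4$ (Theorem 3).

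### 1.2. Organization and preliminaries

Section 2 treats the line search. Section 3 gives the method and its global convergence, and Section 4 proves the accelerated rate. Section 5 compares it with SRCG-NWR, and Section 6 concludes.

Let $R:T\mathcal M\to\mathcal M$ be a smooth retraction and $\mathcal T$ an associated smooth vector transport. We omit base points from inner products and norms. Throughout, $\mathcal T$ satisfies the locking condition [23]

$$\mathcal T_\xi(\xi)=\mathrm DR_x(\xi)[\xi].\tag{1.2}$$

This holds for the differentiated retraction used in [1], and for parallel transport when $R=\mathrm{Exp}$. Following Sato and Iwai [16], we use the scaled transport

$$\mathcal S_\xi(v)=\min\{1,\|v\|/\|\mathcal T_\xi(v)\|\}\,\mathcal T_\xi(v),$$

with $\mathcal S_\xi(v)=0$ if $\mathcal T_\xi(v)=0$. Thus $\|\mathcal S_\xi(v)\|\le\|v\|$.

We write $g_k=\operatorname{grad}f(x_k)$ and $\mathcal L=\{x:f(x)\le f(x_0)\}$. The analysis assumes $g_k\ne0$ for all $k$, since the methods stop otherwise.

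## 2. Nonmonotone Riemannian Wolfe line search

Fix $0<\sigma_1<\sigma_2<1$ and $0\le t_k\le t_{\max}<1$, and put

$$c=\sigma_1(1-\sigma_2)<\tfrac14,\qquad \omega=1-t_{\max}.$$

The Zhang–Hager reference values [24] are defined by $C_0=f(x_0)$, $Q_0=1$ and

$$Q_{k+1}=t_kQ_k+1,\qquad C_{k+1}=\frac{t_kQ_kC_k+f(x_{k+1})}{Q_{k+1}}.$$

Let $G_k=C_k-f(x_{k+1})$. Then $C_{k+1}=C_k-G_k/Q_{k+1}$ and $1\le Q_{k+1}\le1/\omega$. As long as the $G_k$ are nonnegative, it follows that

$$f(x_{k+1})\le C_{k+1}\le f(x_0),\qquad \omega G_k\le C_k-C_{k+1}\le G_k.\tag{2.1}$$

We allow any slack $\delta_k\in[0,C_k-f(x_k)]$. This includes the choice in [1, (2.5)] and the monotone choice $\delta_k=0$.

For a unit vector $\eta\in T_x\mathcal M$, let $\psi(\alpha)=f(R_x(\alpha\eta))$ and suppose that $\psi'(0)\le-\lambda<0$. A *search at level $\lambda$ with slack $\delta\ge0$* returns $\alpha>0$ such that

$$\psi(\alpha)\le\psi(0)+\delta-\sigma_1\lambda\alpha,\qquad \psi'(\alpha)\ge-\sigma_2\lambda.\tag{2.2}$$

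For $\lambda=-\psi'(0)$, this is the nonmonotone Wolfe search of [1].

The following is Assumption 1 of [1], restricted to the level set.

**Assumption 1.** *The function $f$ is $C^1$ and bounded below. There is $L>0$ such that*
$$|\mathrm D(f\circ R_x)(\alpha\eta)[\eta]-\mathrm D(f\circ R_x)(0)[\eta]|\le L\alpha$$
*whenever $\|\eta\|=1$, $\alpha\ge0$ and $x,R_x(\alpha\eta)\in\mathcal L$.*

**Lemma 1.** *Under Assumption 1, (2.2) has a solution. Every solution with $x,R_x(\alpha\eta)\in\mathcal L$ satisfies $\alpha\ge(1-\sigma_2)\lambda/L$.*

*Proof.* The function $\psi(\alpha)+\sigma_1\lambda\alpha$ tends to infinity and has negative derivative at zero. Its global minimizer on $[0,\infty)$ is therefore positive and satisfies (2.2). The lower bound follows from $(1-\sigma_2)\lambda\le\psi'(\alpha)-\psi'(0)\le L\alpha$. □

## 3. The method

### 3.1. The search subspace

The iterations are grouped into cycles separated by restarts. In a cycle beginning at index $k_0$, set $v_{k_0}=0$ and

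$$p_k=v_k-\frac{g_k}{\|g_k\|^2},\qquad \Omega_k=\sum_{j=k_0}^k\frac1{\|g_j\|^2},\qquad \lambda_k=\Omega_k^{-1/2}.\tag{3.1}$$

For $k>k_0$, the vector $v_k$ is $p_{k-1}$ transported to $x_k$. Hence $\|g_k\|^2p_k$ obeys the Fletcher–Reeves recursion. The same weights occur in Wolfe's conjugate subgradient method [25]. Our search subspace is $\operatorname{span}\{g_k,p_k\}$.

An iteration has two parts. First, let $\alpha_k$ be given by a search along $-g_k/\|g_k\|$ at level $\|g_k\|$ with slack $\delta_k$. We accept any $\xi_k$ in the subspace for which

$$f(R_{x_k}(\xi_k))\le f(x_k)+\delta_k-\sigma_1\max\{\alpha_k\|g_k\|,\ \lambda_k\|\xi_k\|\}.\tag{3.2}$$

Since $\lambda_k\le\|g_k\|$, the choice $\xi_k=-\alpha_kg_k/\|g_k\|$ always passes this test. Put

$$\bar x_k=R_{x_k}(\xi_k),\qquad q_k=\mathcal S_{\xi_k}(p_k).$$

Second, we correct along $q_k$ if $f$ still decreases steeply in that direction.

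**Case 1:** If $\langle\operatorname{grad}f(\bar x_k),q_k\rangle\ge-\lambda_k\|q_k\|$, set $\chi_k=0$.

**Case 2:** Otherwise, let $\bar\alpha_k$ be given by a search from $\bar x_k$ along $q_k/\|q_k\|$ at level $\lambda_k$ with slack zero. Set $\chi_k=\bar\alpha_kq_k/\|q_k\|$.

In both cases,

$$x_{k+1}=R_{\bar x_k}(\chi_k),\qquad v_{k+1}=\mathcal S_{\chi_k}(q_k).\tag{3.3}$$

### 3.2. Algorithm description

We consider two restart strategies.

- **(F)** Every cycle has the same length $n\ge2$.
- **(U)** Let $N_j$ count the completed cycles of length $2^j$, for $j\ge1$. The next cycle has length $2^j$, where $j$ is the least minimizer of $j^22^j(N_j+1)$.

Strategy (U) is a universal schedule in the spirit of [26]. It uses no information about the problem.

**Algorithm 1.** An accelerated subspace Riemannian CG method.

**Step 0:** Choose $x_0$, the line search parameters and a restart strategy. Set $k=0$.

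**Step 1:** Select the cycle length $n$. Set $k_0=k$ and $v_k=0$.

**Step 2:** Stop if $g_k=0$. Otherwise compute (3.1), $\alpha_k$, and a step $\xi_k$ satisfying (3.2).

**Step 3:** Compute $\chi_k$, apply (3.3), and update $C_{k+1}$.

**Step 4:** Increase $k$ by one. Go to Step 1 if $k=k_0+n$, and to Step 2 otherwise.

**Remark 1.** A minimizer of a quadratic model on the subspace may be tried in (3.2). Our upper bounds hold for any tangent vector that passes this test, so a step of SRCG-NWR may also be tried. On a strictly convex Euclidean quadratic with $\sigma_1\le1/2$, the exact subspace minimizer passes the test and Case 1 occurs. With that choice, each cycle is a run of linear CG.

### 3.3. Convergence analysis

**Lemma 2.** *Under Assumption 1, Algorithm 1 is well defined, all $x_k$ and $\bar x_k$ lie in $\mathcal L$, and*

$$G_k\ge\frac cL\|g_k\|^2,\qquad G_k\ge\sigma_1\lambda_k(\|\xi_k\|+\|\chi_k\|),\qquad \|p_k\|\le3\sqrt{\Omega_k}.\tag{3.4}$$

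*Proof.* Suppose that $f(x_k)\le C_k\le f(x_0)$, as is true for $k=0$. The searches have solutions by Lemma 1. They end in $\mathcal L$, as does the step $\xi_k$, because $f(x_k)+\delta_k\le C_k$. By (3.2) and (2.2),

$$G_k\ge\sigma_1\max\{\alpha_k\|g_k\|,\lambda_k\|\xi_k\|\}+\sigma_1\lambda_k\|\chi_k\|.$$

Lemma 1 gives $\alpha_k\ge(1-\sigma_2)\|g_k\|/L$. This proves the first two inequalities, and (2.1) continues the induction.

The third inequality follows from a recursion of the kind used by Al-Baali [27]. In Case 2, linearity of $\mathcal T$, (1.2) and (2.2) give

$$\langle g_{k+1},\mathcal T_{\chi_k}(q_k)\rangle=\|q_k\|\psi'(\bar\alpha_k)\ge-\lambda_k\|q_k\|.$$

The same lower bound holds in Case 1 by definition. It survives multiplication of the left side by a number in $[0,1]$. Within a cycle we therefore have

$$\langle g_{k+1},v_{k+1}\rangle\ge-\lambda_k\|p_k\|,\qquad \|v_{k+1}\|\le\|p_k\|.$$

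At the start of the cycle, $\|p_{k_0}\|^2=\Omega_{k_0}$. If $\|p_k\|^2\le9\Omega_k$, then

$$\|p_{k+1}\|^2=\|v_{k+1}\|^2+\frac{1-2\langle g_{k+1},v_{k+1}\rangle}{\|g_{k+1}\|^2}\le9\Omega_k+\frac7{\|g_{k+1}\|^2}\le9\Omega_{k+1}.\qquad\square$$

**Theorem 1.** *Under Assumption 1, for any cycle lengths, Algorithm 1 satisfies*

$$\sum_{k=0}^\infty\|g_k\|^2\le\frac{L(f(x_0)-\inf f)}{c\,\omega}.$$

*In particular, $\|g_k\|\to0$.*

*Proof.* By (2.1), $\sum_kG_k\le(f(x_0)-\inf f)/\omega$. Apply the first inequality in (3.4). □

## 4. R-linear convergence

We recall the convexity notion of [1], whose constant $c_4$ equals $1/\mu_0$ below.

**Definition 1.** *The function $f$ is uniformly retraction-convex on $U$ with modulus $\mu_0>0$ if, for every $x\in U$ and unit $\eta\in T_x\mathcal M$, the function $f(R_x(t\eta))-\mu_0t^2/2$ is convex on each interval $[0,T]$ that $t\mapsto R_x(t\eta)$ maps into $U$.*

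Our proof uses only the following property.

**Assumption 2.** *There are a set $U$ containing all $x_k$ and $\bar x_k$, a vector field $W$ on $U$, and constants $f^*\in\mathbb R$, $\mu>0$, $\Lambda\ge1$ such that*

$$\frac\mu2\|W(x)\|^2\le f(x)-f^*\le\langle\operatorname{grad}f(x),W(x)\rangle\qquad(x\in U).\tag{4.1}$$

*Moreover, for each step $(x,\xi)=(x_k,\xi_k)$ or $(\bar x_k,\chi_k)$ and every $v\in T_x\mathcal M$,*

$$\langle\mathcal S_\xi(v),W(R_x(\xi))\rangle\le\langle v,W(x)\rangle+\Lambda\|\xi\|\|v\|.\tag{4.2}$$

The right inequality in (4.1) is a form of invexity [28], and (4.2) is a Lipschitz condition on $W$. For a strongly convex Euclidean function, one takes $W(x)=x-x^*$ and $\Lambda=1$. By Lemma 2, any set $U\supseteq\mathcal L$ contains the iterates.

**Lemma 3.** *Assumption 2 holds with $f^*=f(x^*)$ in each of the following settings, provided that all $x_k$ and $\bar x_k$ lie in $U$.*

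*(a) The point $x^*$ is stationary, and $R_{x^*}$ maps an open ball about the origin diffeomorphically onto a set $V$. The set $U\subset V$ is compact, $R_{x^*}^{-1}(U)$ is star-shaped about the origin, and $f$ is uniformly retraction-convex on $U$ with modulus $\mu_0$. Here*
$$\mu=\mu_0/b^2,\qquad b=\max_{x\in U}\|\mathrm DR_{x^*}(R_{x^*}^{-1}(x))\|,$$
*and $\Lambda$ depends only on $\mathcal M,R,\mathcal T,x^*$ and $U$.*

*(b) The manifold is Hadamard with sectional curvatures in $[-K,0]$, where $K>0$. The retraction is $\mathrm{Exp}$ and $\mathcal T$ is parallel transport. The set $U$ is the closed ball of radius $r$ about a minimizer $x^*$, and $f$ is geodesically $\mu$-strongly convex on $U$. Here $\Lambda=\zeta:=r\sqrt K\coth(r\sqrt K)$.*

*(c) The function $f$ is $C^2$ near a local minimizer $x^*$ and satisfies there*
$$f(x)-f^*\ge\tfrac{\mu_0}2\operatorname{dist}(x,X^*)^2,\qquad X^*=\{x:f(x)=f^*\}.$$
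*The set $U$ is a sufficiently small closed ball about $x^*$. Here $\mu=\mu_0/2$ and $\Lambda=2$.*

For $C^2$ functions, the growth condition in (c) is equivalent to a local Polyak–Łojasiewicz inequality, up to the constant [29]. It requires neither convexity nor an isolated minimizer.

*Proof.* We first verify (4.2) for any field $W$ that is $C^1$ near a compact set $U$. Choose $\rho>0$ such that $R_x(\xi)$ lies in the domain of $W$ whenever $x\in U$ and $\|\xi\|\le\rho$. Let $w=\max_U\|W\|$, and assume $\|v\|=1$ by homogeneity. Compactness gives constants $K_1,K_2$ such that, for these $x$ and $\xi$,

$$|\langle\mathcal T_\xi(v),W(R_x(\xi))\rangle-\langle v,W(x)\rangle|\le K_1\|\xi\|,\qquad \|\mathcal T_\xi(v)\|\le1+K_2\|\xi\|.$$

The second inequality implies $\|\mathcal S_\xi(v)-\mathcal T_\xi(v)\|\le K_2\|\xi\|$. If instead $\|\xi\|>\rho$ and $R_x(\xi)\in U$, the two inner products in (4.2) differ by at most $2w\le2w\|\xi\|/\rho$. Hence (4.2) holds for all steps with both endpoints in $U$, with

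$$\Lambda=\max\{1,\ K_1+K_2w,\ 2w/\rho\}.\tag{4.3}$$

(a) For $x\in V$, put $u=R_{x^*}^{-1}(x)$ and $W(x)=\mathrm DR_{x^*}(u)[u]$. This field is smooth and does not depend on $f$. For $x\in U$, the function $m(t)=f(R_{x^*}(tu))$ is strongly convex on $[0,1]$ with modulus $\mu_0\|u\|^2$, and $m'(0)=0$. Thus

$$\frac{\mu_0}2\|u\|^2\le m(1)-m(0)\le m'(1)=\langle\operatorname{grad}f(x),W(x)\rangle.$$

Since $\|W(x)\|\le b\|u\|$, (4.1) follows. Formula (4.3) supplies $\Lambda$.

(b) Take $W=\operatorname{grad}\frac12\operatorname{dist}(\cdot,x^*)^2$. Strong convexity gives (4.1). The Hessian comparison theorem gives $\|\nabla W\|\le\zeta$ on $U$. Each step follows a geodesic in the convex set $U$, and integration along it gives (4.2).

(c) Use normal coordinates at $x^*$ and an orthonormal frame that agrees with the coordinate frame at $x^*$. Let $H=\operatorname{Hess}f(x^*)$, with pseudoinverse $H^\dagger$. In this frame, define $W=H^\dagger\operatorname{grad}f$.

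For $x$ near $x^*$, let $x'$ be a nearest point of $X^*$ and put $u=x-x'$. The point $x'$ is a local minimizer. As $x\to x^*$, we have $\|u\|=(1+o(1))\operatorname{dist}(x,X^*)$ and

$$\operatorname{grad}f(x)=Hu+o(\|u\|),\qquad f(x)-f^*=\tfrac12\langle u,Hu\rangle+o(\|u\|^2).$$

By the growth condition, an $o(\|u\|^2)$ term is $o(f(x)-f^*)$. Since $H^\dagger H$ is an orthogonal projection,

$$\|W(x)\|\le(1+o(1))\|u\|,\qquad \langle\operatorname{grad}f(x),W(x)\rangle=(2+o(1))(f(x)-f^*).$$

This proves (4.1) with $\mu=\mu_0/2$ on a small ball.

Finally, $W$ is $C^1$, $W(x^*)=0$ and $\|\nabla W(x^*)\|\le1$. We can therefore choose $\rho$ and $U$ so that $K_1\le3/2$. Shrinking $U$ with $\rho$ fixed makes $w$ small enough that (4.3) is at most $2$. □

**Remark 2.** In [1], $\mathcal T$ is the differentiated retraction and is assumed to be isometric. Each $R_x$ is then a local isometry from the Euclidean space $T_x\mathcal M$. Consequently $\mathcal M$ is flat, $R=\mathrm{Exp}$, and $\mathcal T$ is parallel transport. The field in (a) then has $\nabla W=\mathrm{id}$. So Assumptions 3–5 of [1], with both parts of each step staying in $U$, give Assumption 2 with $\Lambda=1$ and $\mu=\mu_0$, even without compactness.

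From now on, write

$$\kappa=L/\mu,\qquad \Delta_k=f(x_k)-f^*,\qquad E_k=C_k-f^*,$$

and set $E_{-1}=E_0$ and $G_{-1}=0$. Then $0\le\Delta_k\le E_k$ and $\Delta_k=E_{k-1}-G_{k-1}$. Also $E_k>0$, since $E_0,E_1,\dots$ are nonnegative and strictly decreasing.

The next lemma is the key step. Large gradients force progress through (3.2). Small gradients make $\Omega_k$ large, and the pairing $\langle p_k,W(x_k)\rangle$ shows that this forces progress too. A similar alternative underlies linear coupling [30], and the pairing resembles the cross term in Lyapunov functions for momentum methods, such as that of [19].

**Lemma 4.** *Under Assumptions 1 and 2, a cycle with indices $k_0,\dots,k_1=k_0+n-1$, where $n\ge2$, satisfies*

$$E_{k_1}\le\left(1-\frac{\omega\sigma_1}8\min\left\{\frac1\Lambda,\ \frac{(1-\sigma_2)(n-1)^2}{9\kappa}\right\}\right)E_{k_0-1}.\tag{4.4}$$

*Proof.* Put

$$E=E_{k_0-1},\qquad \Omega=\Omega_{k_1},\qquad \Gamma=\sum_{k=k_0-1}^{k_1-1}G_k.$$

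From (2.1) and $\Delta_k=E_{k-1}-G_{k-1}$, we obtain

$$E_{k_1}\le E-\omega\Gamma,\qquad E-\Gamma\le\Delta_k\le E\quad(k_0\le k\le k_1).\tag{4.5}$$

Let $I_k=\langle p_k,W(x_k)\rangle$. For $k_0\le k<k_1$, apply (4.2) to both parts of the step, and then use (3.4):

$$\langle v_{k+1},W(x_{k+1})\rangle\le I_k+\Lambda(\|\xi_k\|+\|\chi_k\|)\|p_k\|\le I_k+\frac{3\Lambda}{\sigma_1}\Omega_kG_k.$$

By (3.1), (4.1) and $\Omega_k\le\Omega$,

$$I_{k_0}\le-\frac{\Delta_{k_0}}{\|g_{k_0}\|^2},\qquad I_{k+1}\le I_k+\frac{3\Lambda}{\sigma_1}\Omega G_k-\frac{\Delta_{k+1}}{\|g_{k+1}\|^2}.$$

Summing these inequalities and using (4.5) gives

$$\Omega(E-\Gamma)\le\sum_{k=k_0}^{k_1}\frac{\Delta_k}{\|g_k\|^2}\le-I_{k_1}+\frac{3\Lambda}{\sigma_1}\Omega\Gamma.$$

By (3.4), (4.1) and (4.5), $|I_{k_1}|\le3\sqrt{2\Omega E/\mu}$. Since $\Lambda/\sigma_1\ge1$, we conclude that

$$\Omega\left(E-\frac{4\Lambda}{\sigma_1}\Gamma\right)\le3\sqrt{\frac{2\Omega E}\mu}.\tag{4.6}$$

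There are two cases.

(i) If $\Gamma\ge\sigma_1E/(8\Lambda)$, then (4.4) follows from (4.5).

(ii) Otherwise, the left side of (4.6) is at least $\Omega E/2$, so $\Omega\le72/(\mu E)$. The Cauchy–Schwarz inequality and (3.4) give

$$(n-1)^2\le\left(\sum_{k=k_0}^{k_1-1}\frac1{\|g_k\|^2}\right)\left(\sum_{k=k_0}^{k_1-1}\|g_k\|^2\right)\le\frac{72}{\mu E}\cdot\frac{L\Gamma}c.$$

Thus $\Gamma\ge c(n-1)^2E/(72\kappa)$, and (4.5) again gives (4.4). □

The main result follows.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold for Algorithm 1. Define*

$$n_*=1+\left\lceil3\sqrt{\frac{\kappa}{(1-\sigma_2)\Lambda}}\right\rceil,\qquad j_*=\lceil\log_2n_*\rceil,\qquad \theta=1-\frac{(1-t_{\max})\sigma_1}{8\Lambda}.$$

*Then, for every $k\ge0$,*

$$f(x_k)-f^*\le\theta^{\lfloor k/m\rfloor}\,(f(x_0)-f^*),\tag{4.7}$$

*where $m=n$ for strategy (F) with any $n\ge n_*$, and $m=4n_*j_*^2$ for strategy (U).*

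*In particular, for $0<\varepsilon\le1/2$, strategy (F) with $n=n_*$ achieves $\Delta_k\le\varepsilon\Delta_0$ within*

$$O\big((\Lambda+\sqrt{\Lambda\kappa})\log(1/\varepsilon)\big)$$

*iterations. For strategy (U), this bound is multiplied by $O(\log^2(2+\kappa))$. The implied constants depend only on $\sigma_1,\sigma_2$ and $t_{\max}$.*

*Proof.* The sequence $E_k$ is nonincreasing. By Lemma 4, every cycle of length at least $n_*$ satisfies $E_{k_1}\le\theta E_{k_0-1}$. The intervals $[k_0-1,k_1]$ of different cycles share at most endpoints. Hence $\Delta_k\le\theta^N\Delta_0$ whenever $N$ such cycles have been completed before iteration $k$. This proves (4.7) for (F).

For (U), let $M$ be the minimum of $j^22^j(N_j+1)$ at the time when the cycle containing iteration $k$ is selected. These minima never decrease from one selection to the next. The number of cycles of length $2^j$ started so far, including the current cycle, is therefore at most $M/(j^22^j)$. It follows that

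$$k\le M\sum_{j\ge1}j^{-2}<2M.$$

On the other hand, $j_*^22^{j_*}(N_{j_*}+1)\ge M$ and $n_*\le2^{j_*}<2n_*$. Thus $N_{j_*}+1>k/(4n_*j_*^2)$, which proves (4.7) for (U).

The iteration bounds follow from $n_*\Lambda\le2\Lambda+3\sqrt{\Lambda\kappa/(1-\sigma_2)}$. □

Lemma 3 now gives the following bounds.

**Corollary 1.** *Let Assumption 1 hold, let all $x_k$ and $\bar x_k$ lie in $U$, and use (F) with $n=n_*$. The number of iterations needed for $\Delta_k\le\varepsilon\Delta_0$ is*

- *$O((1+\sqrt{L/\mu_0})\log(1/\varepsilon))$ in settings (a) and (c) of Lemma 3;*
- *$O((\zeta+\sqrt{\zeta L/\mu})\log(1/\varepsilon))$ in setting (b).*

*The constants depend only on the line search parameters and, in (a), on $\mathcal M,R,\mathcal T,x^*$ and $U$.*

The order $\sqrt\kappa$ is optimal among dimension-free bounds. By [31, Theorem 2.1.13], for $0<\mu<L$ there is a $\mu$-strongly convex quadratic on $\ell^2$ with $L$-Lipschitz gradient on which every sequence with $x_k\in x_0+\operatorname{span}\{g_0,\dots,g_{k-1}\}$ satisfies

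$$\Delta_k\ge\frac\mu2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2k}\|x_0-x^*\|^2.$$

The Euclidean iterates of Algorithm 1 satisfy this span condition.

**Remark 3.** Theorem 2 counts iterations. To count evaluations, suppose also that $\delta_k=0$, that $f^*=\inf f$, and that $\psi'$ is $L$-Lipschitz on every interval along which the search curve stays in $\mathcal L$.

Condition (4.1) gives $\|g_j\|^2\ge\mu\Delta_j/2$. By monotonicity, both searches then satisfy $(\psi(0)-f^*)/\lambda^2\le2n/\mu$. The decrease test in (2.2) therefore fails for $\alpha>2n\lambda/(\sigma_1\mu)$.

Start at $\alpha=\lambda$, double until (2.2) holds or the decrease test fails, and then bisect. The left end of each bracket passes the decrease test and has $\psi'<-\sigma_2\lambda$. That test continues to hold for a further distance $(\sigma_2-\sigma_1)\lambda/L$, so every bracket is at least this long. Each search thus takes $O(\log(2+n\kappa)+|\log L|)$ evaluations.

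## 5. Comparison with SRCG-NWR

This section determines the worst-case order of the unchanged method of [1]. It sets $x_{k+1}=R_{x_k}(\alpha_k\eta_k)$ with a nonmonotone Wolfe step, starting from $\eta_0=-g_0$. Write

$$g=g_{k+1},\quad s=\mathcal T_{\alpha_k\eta_k}(\alpha_k\eta_k),\quad y=g-\mathcal T_{\alpha_k\eta_k}(g_k),$$
$$a=\langle s,y\rangle,\quad \nu=a/\|s\|^2,\quad B=\|y\|^2/a.$$

Its thresholds satisfy $0.8<z_1\le1$, $0<z_2<10^{-4}$, $z_3>10^4$ and $0<z_4\le10^{-4}$. Formula (3.4) of [1] can be rearranged as

$$\eta=-\frac{\langle g,s\rangle}a\,s-\frac{\langle g,u\rangle}\pi\,u,\qquad u=g-\frac{\langle g,y\rangle}a\,s,\qquad \pi=\varrho-\frac{\langle g,y\rangle^2}a.\tag{5.1}$$

If no restart occurs and $\nu\ge z_2/\sqrt{k+1}$, the first applicable case below defines $\eta_{k+1}$.

1. If $\langle g,s\rangle^2\ge z_1a\|g\|^2$, take $-\langle g,s\rangle s/a$.
2. If $B\le z_3$, take (5.1) with $\varrho=\frac32B\|g\|^2$.
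3. If $|\langle g,s\rangle\langle g,y\rangle|\le z_4a\|g\|^2$, take (5.1) with $\pi=\|g\|^2$.

In every other situation, $\eta_{k+1}=-g$.

**Theorem 3.** *The following hold for SRCG-NWR with any admissible thresholds and restart parameters.*

*(i) Let $R=\mathrm{Exp}$ and let $\mathcal T$ be parallel transport. Let an open set $U$ contain the search geodesics and a geodesic from the minimizer $x^*$ to each iterate. Suppose that, along geodesics in $U$, $f$ is $\mu$-strongly convex and its gradient is $L$-Lipschitz. With $\hat L=\max\{1,L\}$,*

$$\Delta_k\le\exp\left(-\frac{\omega c\mu k}{7\hat L}\right)\Delta_0.$$

*(ii) Let $\sigma_1\le1/4$, $0<\mu<1$, and $f(x)=\frac12x^T\operatorname{diag}(\mu,1)x$ on $\mathbb R^2$. There is a run with $x_0\ne0$ and $\alpha_k\le3$ for which*

$$f(x_k)=\left(\frac{1-\mu}{1+\mu}\right)^{2k}f(x_0).$$

By Remark 2, Assumptions 2–5 of [1] imply the hypotheses of (i), with $L=L_2$ and $\mu=1/c_4$. The proof of (i) combines a recursion for successive angles, of the kind considered by Powell [32], with the product argument used for BFGS in [33, 34].

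*Proof.* (i) Strong convexity gives $\|g_k\|^2\ge2\mu\Delta_k$. If $f$ is $C^2$, then $y=\bar Hs$, where $\bar H$ is the average of the parallel-transported Hessians along the step. This operator is self-adjoint with spectrum in $[\mu,L]$, so

$$\mu\le\nu\le B\le L.$$

For a Lipschitz gradient, the same representation holds along almost every geodesic in $U$, by the theorems of Rademacher and Fubini. The inequalities extend to all of them by continuity.

Let $\gamma_k=\langle g_k,\eta_k\rangle^2/(\|g_k\|^2\|\eta_k\|^2)$. We claim that

$$\gamma_{k+1}\ge2\nu/(9\hat L).\tag{5.2}$$

This is clear if $\eta_{k+1}=-g$, and Case 1 gives $\gamma_{k+1}\ge z_1\nu$.

For (5.1), put $A=-\langle g,\eta\rangle=\langle g,s\rangle^2/a+\langle g,u\rangle^2/\pi$. The oblique projection $g\mapsto u$ has norm at most $\|s\|\|y\|/a=\sqrt{B/\nu}$. By the Cauchy–Schwarz inequality, $\|\eta\|^2\le A(1/\nu+\|u\|^2/\pi)$. Hence

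$$\gamma_{k+1}\ge\frac A{\|g\|^2}\cdot\frac\nu{1+B\|g\|^2/\pi}.$$

In Case 2, $\pi\ge B\|g\|^2/2$. Applying the Cauchy–Schwarz inequality to $\|g\|^2=\langle g,u\rangle+\langle g,y\rangle\langle g,s\rangle/a$ gives $\|g\|^4\le A\varrho$. Thus $\gamma_{k+1}\ge2\nu/(9B)$. In Case 3, $A\ge(1-z_4)^2\|g\|^2$ and $B>10^4$, which give the same bound. This proves (5.2).

Let $D_k=-\alpha_k\langle g_k,\eta_k\rangle$. The Wolfe conditions yield $a\ge(1-\sigma_2)D_k$ and $G_k\ge\sigma_1D_k$. Since $\gamma_k/\nu=D_k^2/(a\|g_k\|^2)$ and $\gamma_k/\nu\le1/\mu$,

$$\frac{\gamma_k}{\gamma_{k+1}}\le\frac{9\hat L}2\min\left\{\frac{G_k}{c\|g_k\|^2},\frac1\mu\right\}.$$

Put $e_k=G_k/E_k$, with $e_{-1}=0$. If $\Delta_k\ge E_k/2$, then $\|g_k\|^2\ge\mu E_k$. Otherwise $e_{k-1}=1-\Delta_k/E_{k-1}>1/2$. Using $c<1/4$, we find in both cases that

$$\frac{\gamma_k}{\gamma_{k+1}}\le\frac{9\hat L}{2c\mu}\left(e_k+\frac{e_{k-1}}2\right).$$

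The product of the left sides over $0\le k<N$ is $1/\gamma_N\ge1$, so their sum is at least $N$. Hence $\sum_{k<N}e_k\ge c\mu N/(7\hat L)$. By (2.1), $E_{k+1}\le(1-\omega e_k)E_k$, and (i) follows.

(ii) The polynomial $\tau^2-3(1-\mu^2)\tau-\mu^2$ is negative at $1$ and positive at $3$. Let $\tau\in(1,3)$ be its root, and choose $x_0$ with $g_0=(1,\sqrt\tau)$. Put $h=2/(1+\mu)$ and $r=(1-\mu)/(1+\mu)$. We show that the step $-hg_k$ is admissible at every iteration.

This step multiplies the two coordinates by $r$ and $-r$. Up to a common scale and a reflection, each iteration therefore has

$$g=r(1,-\sqrt\tau),\qquad s=-h(1,\sqrt\tau),\qquad y=-h(\mu,\sqrt\tau).$$

The curvature condition holds because $\langle g,s\rangle>0$. The decrease condition holds because

$$\frac{f(x_k)-f(x_{k+1})}{h\|g_k\|^2}=\frac{1+\mu\tau}{(1+\mu)(1+\tau)}>\frac14.$$

Furthermore,

$$\nu=\frac{\mu+\tau}{1+\tau}>\frac12,\qquad B=\frac{\mu^2+\tau}{\mu+\tau}\le1,\qquad \frac{\langle g,s\rangle^2}{a\|g\|^2}=\frac{(\tau-1)^2}{(\mu+\tau)(1+\tau)}<\frac13.$$

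Thus Case 2 applies unless the method restarts. The equation for $\tau$ is equivalent to $\langle g,y\rangle=\frac32B\langle g,s\rangle$, and substitution in (5.1) gives $\eta_{k+1}=-2g/(3B)$. The stepsize $3Bh/2\le3$, or $h$ after a restart, produces the step $-hg$ again. Each step multiplies $f$ by $r^2$. □

## 6. Conclusions

Under the hypotheses of [1], with normalized Lipschitz constant and $\sigma_1\le1/4$, the worst-case iteration count of SRCG-NWR has order $\kappa\log(1/\varepsilon)$. Storing a Fletcher–Reeves direction, correcting along it and restarting suitably lowers this to the optimal order $\sqrt\kappa\log(1/\varepsilon)$. The bound extends to curved manifolds and nonisometric transports satisfying (1.2), as long as Assumptions 1 and 2 hold.

We have not determined whether the dependence on $\Lambda$ is optimal, or whether the logarithmic loss of the parameter-free schedule is necessary. The results are worst-case bounds, and no numerical experiments are reported.
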